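# A Constant Number of Past Days Suffices for Ad Delivery

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online capacitated bipartite matching in which each impression must be assigned whole. The impressions of a day are drawn independently from unknown distributions that may vary arbitrarily over the day. We prove that $\mathrm{poly}(1/\epsilon)$ past days suffice to obtain a $1-\epsilon$ fraction of the value of the best online algorithm that knows the distributions. The number of days is independent of the numbers of advertisers, impressions and impression types, and the capacities are arbitrary. Earlier guarantees of this accuracy required large capacities, a single item, or a number of days growing with the instance.

The proof rests on a structure theorem for every Lipschitz objective. A near-optimal online algorithm needs to consider only a constant number of advertisers per impression, and these shortlists are described by a constant number of parameters per advertiser. We show that the parameters are learnable and that the resulting algorithm tolerates changes in the distributions.

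## 1 Introduction

An ad server solves a similar matching problem every day, and it keeps records. Algorithms with predictions aim to turn such records into guarantees that worst-case analysis cannot give. This paper asks how many days of records are needed before they are almost as useful as complete knowledge of the traffic distribution.

**Capacitated Online Matching:** There is a set $A$ of $n$ advertisers with integer capacities $C_a$. A day has $T$ steps. At step $t$ an impression reveals its *type* $\xi_t\subseteq A$, the set of its neighbors. The empty type means that nothing arrives. The algorithm must immediately assign the impression to a neighbor with remaining capacity or discard it, and it seeks to maximize the number of assignments. In the worst case the best competitive ratio is $1-1/e$ [16].

We assume that the types are independent, with $\xi_t\sim D_t$. The distributions are arbitrary and may have exponentially large supports. A *past day* is an independent draw from $D=D_1\times\dots\times D_T$. Our benchmark $V(D)$ is the expected value of the best online algorithm that knows $D$. No amount of data allows an algorithm to exceed it.

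**Learning from Past Days:** Lavastida, Moseley, Ravi and Xu [18] learned the proportional weights of Agrawal et al. [1] from earlier traffic and found that they perform well on later traffic. The accompanying theory [17, 18] concerns fractional allocations in large markets, where a rule that ignores the day's history is nearly optimal. Later work shows that one past day suffices when all capacities are large [11, 12].

Small capacities change the problem. The optimal algorithm is then a dynamic program over the remaining capacities of all advertisers, and approximating its value within some constant factor is PSPACE-hard [6, 20]. A few days of data may contain none of today's types and none of today's states. We show that they are nevertheless enough.

**Results:** Our main theorem makes no assumption on the capacities, the degrees or the size of the optimum.

**Theorem 1.1.** *For every $\epsilon\in(0,1)$ there is an online algorithm that uses $\mathrm{poly}(1/\epsilon)$ past days and, for all $n$, $T$, capacities and $D$, matches at least $(1-\epsilon)V(D)$ impressions in expectation.*

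Expectations include the randomness of the past days. The guarantee holds instance by instance. Hence every competitive ratio attainable with known distributions, such as the $0.666$ of [22], is attainable up to $\epsilon$ from a constant number of days.

We derive Theorem 1.1 from a result about general objectives. Let the value of a day be $F(x)$, where $x_a$ is the number of impressions sent to advertiser $a$. Call $F$ *Lipschitz* if $|F(x+e_a)-F(x)|\le1$ for all $x$ and $a$. Matching is the case $F(x)=\sum_a\min\{x_a,C_a\}$. Let $m$ be the expected number of nonempty types in a day.

**Theorem 1.2.** *For every $\epsilon\in(0,1)$ there is an online algorithm with the following guarantee for every known Lipschitz $F$. Suppose it is given $\tilde O(\epsilon^{-10})$ past days from $D$, and today is drawn from a product distribution $D'$. Then its expected value is at least*
$$V(D')-\epsilon(n+m)-3\eta,\qquad\text{where }\eta=\sum_t d_{TV}(D_t,D'_t).$$

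The notation $\tilde O$ hides only powers of $\log(1/\epsilon)$. The objective need not be monotone or concave. Past days record only types, so changing the capacities between days costs nothing.

These are results about data, and our algorithms take exponential time. A polynomial-time version of Theorem 1.1 would estimate $V(D)$ by simulation, which is PSPACE-hard for small $\epsilon$ [6]. We do not determine the best exponent of $1/\epsilon$.

## 2 Related Work

**Learning with Large Capacities:** In [17], near-optimal weights are learned from $\mathrm{poly}(n,1/\epsilon)$ instances when the capacities exceed a function of $\epsilon$. Ghuge, Singla and Wang [12] and then Faw, Singla and Wang [11] obtain a $1-\epsilon$ fraction of the offline optimum from one sample per step. The latter work covers general resource allocation and needs capacities $\Omega(\epsilon^{-2}\log(n/\epsilon))$.

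**Learning the Optimal Online Algorithm:** Guo et al. [13] give general bounds for product distributions, which grow with the horizon and the support size. The closest result to ours is due to Jin, Kesselheim, Ma and Singla [14]. For a single item, they show that $O(\epsilon^{-2})$ samples per buyer give additive error $\epsilon$ for any number of buyers. We know of no earlier bound for matching with small capacities that is independent of $n$.

**Approximation Ratios from Samples:** One sample gives constant competitive ratios for weighted matching [7, 15]. For a single item, a constant number of samples nearly attains the optimal prophet inequalities [10]. Braun et al. [5] give an efficient constant-factor approximation of the online optimum that also works from samples.

**Techniques:** Several ingredients below have known sources.

- Reducing correlations by conditioning is the idea of correlation rounding [21]. The variance bound we obtain is a form of spectral independence [2].
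- Treating a few edges exactly and the rest fractionally recalls work on stochastic matching with queries [4].
- Improving a matching through a constant number of maximal matchings is familiar from streaming, for example [3].
- Our rounding lemma is a version of the marking method of [8, 9].
- The learning step uses sample compression [19] and a backward martingale for the empirical dynamic program, as in [14].

We prove every version that we use.

## 3 Preliminaries

Let $A=\{1,\dots,n\}$ and $N=n+m$. Logarithms are natural. Until Section 6, $F$ is any Lipschitz objective, normalized so that $F(0)=0$. At step $t$ the algorithm makes a *pick* $a_t\in\xi_t\cup\{\bot\}$. We write $X_t=e_{a_1}+\dots+e_{a_t}$, where $e_\bot=0$.

A *test function* maps types to $[0,1]$ and vanishes on the empty type. We write $D_tf$ for $\mathbb E_{\xi\sim D_t}f(\xi)$. Any test functions $f_1,\dots,f_T$ satisfy $\sum_tD_tf_t\le m$.

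**Shortlists:** A *list system* $L$ specifies a set $L_t(\xi)\subseteq\xi$ for each step and type. Picks are *confined* to $L$ if $a_t\in L_t(\xi_t)\cup\{\bot\}$ for all $t$. For a product distribution $Q$, define
$$U_T=F,\qquad U_{t-1}(x)=\mathbb E_{\xi\sim Q_t}\max_{a\in L_t(\xi)\cup\{\bot\}}U_t(x+e_a).\tag{3.1}$$
Then $V(Q,L):=U_0(0)$ is the best value of an online algorithm confined to $L$. By induction each $U_t$ is Lipschitz. Hence
$$g_{t,x}(\xi)=\max_{a\in L_t(\xi)\cup\{\bot\}}U_t(x+e_a)-U_t(x)$$
is a test function, and it depends on $Q$ only through $Q_{t+1},\dots,Q_T$. Since $U_{t-1}(x)=U_t(x)+Q_tg_{t,x}$, telescoping gives
$$F(X_T)-V(Q,L)\le\sum_t\big[g_{t,X_{t-1}}(\xi_t)-Q_tg_{t,X_{t-1}}\big]\tag{3.2}$$
for all sequences of types and confined picks. Equality holds when every pick attains the maximum in (3.1).

**Definition 3.1.** A *calendar* is a chain $B_1\subseteq\dots\subseteq B_T\subseteq A$. Let $\mathrm{first}_r(S)$ denote the $r$ smallest elements of $S$, or all of $S$ if $|S|<r$. Calendars $B^1,\dots,B^R$ *generate* the list system
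$$L_t(\xi)=\bigcup_{i=1}^R\mathrm{first}_r(\xi\cap B_t^i).$$

A calendar simply gives each advertiser an opening time. Throughout, the accuracy parameter $\tau$ lies in $\{1/4,1/8,1/16,\dots\}$, and
$$R=48\tau^{-8},\qquad r=\tau^{-16}.$$
All constants in $O(\cdot)$ are absolute.

## 4 Shortlists under Independent Arrivals

A pick can carry $\log n$ bits, and a dynamic program fitted to a sample can use those bits to overfit. This section shows that a constant number of bits per pick is enough.

**Theorem 4.1.** *For every $D$, every Lipschitz $F$ and every $\tau$, there are $R$ calendars whose list system $L$ satisfies*
$$V(D,L)\ge V(D)-O(\tau\log(1/\tau))\,N.$$

The proof imitates a good algorithm while postponing most of its picks. A postponed pick is a *debt*. The impression it would have used pays an earlier debt instead. Since $F$ depends only on the final counts, only unpaid debts matter. The obstacle is that the picks of an optimal algorithm may be strongly correlated, so debts and chances to pay them need not occur together.

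To control these correlations, we optimize over more than algorithms. A *process* is any law $P$ of a sequence $Y=(Y_1,\dots,Y_T)$, where $Y_t=(\xi_t,a_t)$, $\xi_t\in\operatorname{supp}D_t$ and $a_t\in\xi_t\cup\{\bot\}$. Define
$$\Lambda(P)=\sum_t\mathbb E_P\,\mathrm{KL}\big(P(\xi_t\in\cdot\mid Y_{<t})\,\|\,D_t\big),\qquad\Delta(P)=\sum_t\mathrm{KL}\big(P(\xi_t\in\cdot)\,\|\,D_t\big).$$
Convexity gives $0\le\Delta\le\Lambda$. Online algorithms are the processes with $\Lambda=0$. We maximize
$$J_\tau(P)=\mathbb E_PF(X_T)-\frac1\tau\Lambda(P)+\tau\Big(\Delta(P)-\sum_tH_P(a_t\mid\xi_t)\Big).\tag{4.1}$$

The argument has three parts.

1. A maximizer of $J_\tau$ has weak correlations, because otherwise conditioning on one bit would improve it.
2. Weak correlations let us confine the maximizer to shortlists at a cost of $O(\tau N)$.
3. The confined process has small entropy, so it scores well under $J_{2\tau}$. Summing over all scales below $\tau$ compares the maximum of $J_\tau$ with $V(D)$, and no factor of $\log n$ appears.

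Appendix B contains the proof.

## 5 Learnability and Robustness of Shortlists

Writing down a calendar takes about $n\log T$ bits, which is too many for a union bound. We use a first batch of days to replace calendars by a much smaller family. Suppose this batch contains $M$ nonempty types.

**Algorithm 1: Decoding a Calendar**

*Input:* the first batch, and a string in $\{\text{keep},\text{drop}\}^{n+rM}$ with at most $n$ drops.

1. Set $\hat B=A$.
2. For $t=T,\dots,1$:
   - For each day in turn, let $\xi$ be its type at step $t$, and scan $\xi\cap\hat B$ in increasing order. Read one symbol for each advertiser scanned. On "drop", delete that advertiser from $\hat B$. End the scan after $r$ keeps or when the set is exhausted.
   - After all days have been scanned, set $\hat B_t=\hat B$.

At most $n+rM$ symbols are read, and the output is a calendar. Let $\mathcal C$ be the set of outputs over all admissible strings.

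**Algorithm 2: Dynamic Programming on Learned Shortlists**

*Input:* $F$, $\tau$, and two batches of $K_1=R/\tau$ and $K_2=R/\tau^2$ past days.

1. Compute $\mathcal C$ from the first batch.
2. Let $\hat D_t$ be the empirical distribution of step $t$ in the second batch, and let $\hat D=\prod_t\hat D_t$.
3. Among list systems generated by $R$ calendars from $\mathcal C$, choose $\hat L$ maximizing $V(\hat D,\hat L)$.
4. Today, make the maximizing picks in (3.1) for $(\hat D,\hat L)$.

**Theorem 5.1.** *If the past days come from $D$ and today comes from $D'$, then Algorithm 2 has expected value at least $V(D')-O(\tau\log(1/\tau))N-3\eta$.*

Taking $\tau=\Theta(\epsilon/\log(2/\epsilon))$ gives Theorem 1.2. The proof, in Appendix C, first shows that every calendar has a close substitute in $\mathcal C$. It then takes a union bound over calendars and confined sequences of picks.

**Weighted Edges:** Theorem 1.2 also covers edge weights in $[0,1]$. Round the weights down to multiples of $\epsilon$ and treat each pair $(a,w)$ as an advertiser. Use the Lipschitz objective
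$$F(x)=\sum_{a,w}w\,x_{a,w}-\sum_a\Big(\sum_wx_{a,w}-C_a\Big)_+.$$
It equals the rounded reward on feasible runs. On other runs it is at most the reward left after discarding picks beyond capacity. Applying Theorem 1.2 with accuracy $\epsilon^2$ gives additive error $O(\epsilon(n+m))$ from $\mathrm{poly}(1/\epsilon)$ days.

**The Error Scale:** For general $F$, a constant number of days cannot give error $\epsilon m$. Take advertisers $u_1,\dots,u_p,v_1,\dots,v_p$ and two impressions. The first is adjacent to every $u_i$. The second is always adjacent to a hidden $v_{i^*}$, and to each other $v_i$ independently with probability $1/2$. Let $F=1$ if some pair $u_i,v_i$ is picked, and $F=0$ otherwise.

Then $V(D)=1$. If $i^*$ is uniformly random and there are at most $\frac12\log_2p$ past days, then with high probability $\Omega(\sqrt p)$ indices remain equally likely to be $i^*$. Every learner therefore obtains at most $1/2+o(1)$.

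## 6 Matching with Arbitrary Capacities

In a matching instance, $n+m$ may be much larger than $V(D)$. Greedy runs on a few past days remove this gap. They identify advertisers that are in excess supply and advertisers that are in excess demand.

Split each advertiser into copies of unit capacity, which leaves $V(D)$ unchanged. The procedure $\mathrm{Greedy}(S,q)$ marks each impression independently with probability $q$. It matches each marked impression to its first unmatched neighbor in $S$, if there is one.

**Algorithm 3: Matching from Past Days**

*Input:* an integer $k\ge2$. Every training run uses a new past day.

1. Set $S_0=A$. Let $S_i$ be the set left unmatched by a training run of $\mathrm{Greedy}(S_{i-1},1)$. Set $S=S_i$ for a uniformly random $i\in\{1,\dots,k\}$.
2. Define the *core* instance by replacing every type that meets $S$ with the empty type.
3. Set $O_0=A\setminus S$. Let $O_j$ be the set matched by a training run of $\mathrm{Greedy}(O_{j-1},1/k)$ on the core instance. Set $O=O_j$ for a uniformly random $j\in\{1,\dots,k^2\}$.
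4. Today, run $\mathrm{Greedy}(S,1)$ on impressions that meet $S$, and run $\mathrm{Greedy}(O,1/k)$ on the core instance.
5. The unmarked core impressions, restricted to $O_0\setminus O$, form the *inner* instance. Serve it using Theorem 1.2 with accuracy $k^{-5}$, trained on new past days with simulated marks.

**Theorem 6.1.** *Algorithm 3 uses $\tilde O(k^{50})$ past days and matches at least $(1-5/k)V(D)$ impressions in expectation.*

This implies Theorem 1.1. The two greedy runs lose little, and the inner instance has expected size $O(k^4V(D))$. Appendix D gives the details.

Polynomial dependence on $1/\epsilon$ is necessary. Take two advertisers of unit capacity. The first impression is adjacent to both. The second is adjacent only to the first advertiser with probability $1/2\pm4\epsilon$, and otherwise only to the second. A wrong first decision loses at least $8\epsilon$, and identifying the sign requires $\Omega(\epsilon^{-2})$ days.

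## 7 Conclusions

- With independent arrivals, a constant number of past days is almost as useful as the distribution itself, even with unit capacities.
- A constant number of opening times per advertiser identifies the choices worth considering. Dynamic programming among those choices does not overfit.
- The additive guarantee holds for every Lipschitz objective and degrades linearly when the distributions change.

It remains open whether $\tilde O(\epsilon^{-2})$ days suffice in Theorem 1.1.

## A Concentration Inequalities and Rounding

Since $e^u\le1+u+u^2$ on $[0,1]$, every test function $f$ and every $\lambda\in(0,1]$ satisfy
$$\log D_te^{\lambda f}\le(\lambda+\lambda^2)D_tf.\tag{A.1}$$
By *coins* we mean auxiliary randomness independent of $Y$.

**Lemma A.1.** *Let $P$ be a process, and let each $f_t$ be a test function determined by $Y_{<t}$ and coins. For $\lambda\in(0,1]$,*
$$\sum_t\mathbb Ef_t(\xi_t)\le(1+\lambda)\sum_t\mathbb E\,D_tf_t+\Lambda(P)/\lambda.$$

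*Proof.* The entropy inequality states that $\lambda\,Qf\le\mathrm{KL}(Q\|D_t)+\log D_te^{\lambda f}$ for every distribution $Q$. Apply it to the law of $\xi_t$ given $Y_{<t}$ and the coins. Then use (A.1), take expectations and sum over $t$. ∎

**Lemma A.2.** *Let $\hat D_t$ be the empirical distributions of $K$ days from $D$, and let $\mathcal W$ be a fixed finite set. For each $w\in\mathcal W$, let $f_t^w$ be a test function determined by the samples at steps after $t$. For $\lambda\in(0,1]$,*
$$\mathbb E\max_{w\in\mathcal W}\sum_t(\hat D_t-D_t)f_t^w\le\lambda m+\frac{\log|\mathcal W|}{\lambda K}.$$

*Proof.* Fix $w$ and reveal the samples in decreasing order of $t$. Applying (A.1) to each sample gives
$$\mathbb E\exp\Big(\lambda K\sum_t(\hat D_t-D_t)f_t^w\Big)\le e^{\lambda^2Km}.$$
Sum over $w$ and apply Jensen's inequality. ∎

**Lemma A.3.** *Let $(x_{t,e})$ be a fixed matrix with $k$ rows, entries in $[0,\delta]$, and all row and column sums at most $1$. Suppose its rows are revealed one at a time. There is an online algorithm that matches rows to columns along positive entries, with expected size at least $\sum_{t,e}x_{t,e}-k(\tau+\sqrt{\delta/\tau})$.*

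*Proof.* Scale $x$ by $1-\tau$, losing at most $k\tau$. All columns start alive. At row $t$, put
$$q_e=1-\sum_{t'<t}x_{t',e}\ge\tau,\qquad w_e=x_{t,e}/q_e<1,\qquad\bar w=\sum_{e\text{ alive}}w_e.$$
Match the row to at most one living column, choosing $e$ with probability $\pi_e=w_e/\max\{1,\bar w\}$. The chosen column dies. Every other living column $e$ dies independently with probability $(w_e-\pi_e)/(1-\pi_e)$.

A living column survives the row with probability $1-w_e$. Two living columns both survive with probability
$$(1-\pi_e-\pi_{e'})\frac{(1-w_e)(1-w_{e'})}{(1-\pi_e)(1-\pi_{e'})}\le(1-w_e)(1-w_{e'}).$$
By induction, column $e$ is alive before row $t$ with probability $q_e$, and the indicators of being alive have nonpositive covariances. Therefore
$$\mathbb E\bar w=\sum_ex_{t,e}\le1,\qquad\operatorname{Var}\bar w\le\sum_ex_{t,e}^2/q_e\le\delta/\tau.$$
The row is matched with probability $\mathbb E\min\{1,\bar w\}\ge\sum_ex_{t,e}-\sqrt{\delta/\tau}$. ∎

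## B Proofs for the Existence of Shortlists

The processes form a finite-dimensional simplex on which $J_\tau$ is continuous. Let $v(\tau)$ be its maximum. In Lemmas B.1–B.3, $P$ is a maximizer.

### B.1 Weak correlations

**Lemma B.1.** *The process $P$ has the following properties.*

1. *$\Lambda(P)\le4\tau m$, and the expected number of nonempty types under $P$ is at most $3m$.*
2. *For mutually independent coins $\zeta_1,\dots,\zeta_T$ and bounded functions $f_t$,*
$$\operatorname{Var}\Big(\sum_tf_t(Y_t,\zeta_t)\Big)\le\tau^{-2}\sum_t\operatorname{Var}f_t(Y_t,\zeta_t).$$

*Proof.* By Lemma A.1 with $\lambda=1$, the expected number of nonempty types is at most $2m+\Lambda(P)$. This also bounds $\mathbb E_PF$. The algorithm that always picks $\bot$ has $J_\tau=0$. Using $\Delta\le\Lambda$ and $\tau\le1/4$, we get
$$0\le J_\tau(P)\le2m-(\tau^{-1}-\tau-1)\Lambda(P)\le2m-\Lambda(P)/(2\tau).$$
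Part 1 follows.

For part 2, we use the identities
$$\Lambda=-\sum_t\big[H(\xi_t\mid Y_{<t})+\mathbb E\log D_t(\xi_t)\big],$$
$$\Delta-\sum_tH(a_t\mid\xi_t)=-\sum_t\big[H(Y_t)+\mathbb E\log D_t(\xi_t)\big].$$
Let $f(Y)$ have mean zero. For small $\theta$, draw a sign $W$ with $\Pr[W=\pm1\mid Y]=(1\pm\theta f(Y))/2$. The two conditional laws of $Y$ given $W$ are processes whose average is $P$.

Passing to these laws leaves $\mathbb EF$ unchanged on average. It raises $\Lambda$ on average by $\sum_tI(W;\xi_t\mid Y_{<t})$, which is at most $I(W;Y)$ by the chain rule. It raises the last bracket in (4.1) on average by $\sum_tI(W;Y_t)$. Since $P$ is a maximizer,
$$\sum_tI(W;Y_t)\le\tau^{-2}I(W;Y).$$
As $\theta\to0$,
$$I(W;Y)=\tfrac{\theta^2}2\operatorname{Var}f+O(\theta^4),\qquad I(W;Y_t)=\tfrac{\theta^2}2\operatorname{Var}\mathbb E[f\mid Y_t]+O(\theta^4).$$
Hence $\sum_t\operatorname{Var}\mathbb E[f\mid Y_t]\le\tau^{-2}\operatorname{Var}f$.

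Now take $f=\sum_t(f_t(Y_t)-\mathbb Ef_t)$. By Cauchy–Schwarz,
$$\operatorname{Var}f=\sum_t\operatorname{Cov}\big(f_t,\mathbb E[f\mid Y_t]\big)\le\Big(\sum_t\operatorname{Var}f_t\Big)^{1/2}\tau^{-1}(\operatorname{Var}f)^{1/2}.$$
This proves part 2 without coins. With coins, apply it to the functions $\mathbb E[f_t\mid Y_t]$. The $f_t$ are independent given $Y$, so the law of total variance completes the proof. ∎

### B.2 Paying debts in expectation

Put $\gamma=\tau^5$. For each advertiser $a$, lay intervals of lengths $P(a_1=a),\dots,P(a_T=a)$ end to end. Cut the resulting line into consecutive pieces of length $\gamma$, called the *classes* of $a$, and a remainder shorter than $\gamma$.

A pick of $a$ at step $t$ receives a uniformly random point in the $t$-th interval. Its class is the piece containing that point, and it has no class if the point lies in the remainder. In expectation, each class contains exactly $\gamma$ picks and at most $\gamma n$ picks have no class. By Lemma B.1 there are at most $3N/\gamma$ classes. A class is *complete at $t$* if, almost surely, no pick after step $t$ belongs to it.

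An *event* is a triple $\omega=(t,\xi,c_\omega)$ of positive mass
$$p(\omega)=\Pr[\xi_t=\xi\text{ and the pick at }t\text{ has class }c_\omega].$$
The events of one step have total mass at most $1$, and all events together have mass at most $3N$.

A *plan* for a list system $L$ gives each event $\omega=(t,\xi,c_\omega)$ a probability $\kappa(\omega)\in[0,1]$ of keeping its pick, and payments $z(\omega,c)\ge0$ to classes. We require that:

- $\kappa(\omega)=0$ unless the advertiser of $c_\omega$ is in $L_t(\xi)$;
- $z(\omega,c)=0$ unless $c$ is complete at $t$ and its advertiser is in $L_t(\xi)$;
- $z(\omega,c)\le(1-\kappa(\omega))/r$ and $\sum_cz(\omega,c)\le1-\kappa(\omega)$.

The plans for $L$ form a convex set. The *service* of a class is
$$s_c=\sum_\omega p(\omega)\big(\kappa(\omega)\mathbf 1[c_\omega=c]+z(\omega,c)\big).$$
Kept picks contribute at most $\gamma$ to $s_c$. By lowering payments, we can therefore always replace $s_c$ with $\min\{s_c,\gamma\}$.

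**Lemma B.2.** *There are $R$ calendars and a plan for their list system such that $s_c\le\gamma$ for all $c$ and $\sum_c(\gamma-s_c)\le5\tau N$.*

*Proof.* Put $\rho=\tau^2$. For a plan with all $s_c\le\gamma$, define
$$y_c=1-s_c/\gamma,\qquad\Phi=\gamma\sum_cy_c^2.$$
Start with no calendars and the zero plan, so that $\Phi\le3N$. We show that if $\Phi>7\rho N$, then adding one calendar allows $\Phi$ to decrease by $\rho^4N/16$. After at most $48\rho^{-4}=R$ additions, we have $\Phi\le7\rho N$. Cauchy–Schwarz then gives $\gamma\sum_cy_c\le\sqrt{21\rho}\,N\le5\tau N$. Any unused calendars are taken to be empty.

*Finding events to improve.* Let
$$u(\omega)=\kappa(\omega)y_{c_\omega}+\sum_cz(\omega,c)y_c.$$
Then
$$\sum_\omega p(\omega)\big(y_{c_\omega}-u(\omega)\big)=\sum_cy_c(\gamma-s_c)=\Phi>7\rho N.$$
Each difference $y_{c_\omega}-u(\omega)$ is at most $1$. So the events whose difference is at least $2\rho$ have mass greater than $\rho N$. Round their values $y_{c_\omega}$ down to multiples of $\rho$. By pigeonhole, for some $\beta$ the set
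$$\Omega=\{\omega:y_{c_\omega}\ge\beta\ge u(\omega)+\rho\}$$
has mass greater than $\rho^2N$. Call a class *high* if $y_c\ge\beta$.

*Building the calendar.* We process the events of $\Omega$ in the order $t=T,\dots,1$ and propose new choices for them. A class becomes *saturated* when its proposed payments, weighted by $p$, reach $\gamma$.

On reaching step $t$, call a class *available* if it is high, complete at $t$, and not saturated by the steps after $t$. Let $B_t$ be the set of advertisers with an available class. Then $B_{t-1}\subseteq B_t$, so $B$ is a calendar. Treat each $\omega=(t,\xi,c_\omega)\in\Omega$ as follows.

1. If $|\xi\cap B_t|\ge r$, propose $\kappa=0$ and a payment of $1/r$ to one available class of each advertiser in $\mathrm{first}_r(\xi\cap B_t)$.
2. Otherwise, if the advertiser of $c_\omega$ is in $B_t$, propose $\kappa=1$ and no payments.
3. Otherwise, the event fails.

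Both kinds of proposal are allowed once $B$ is added. Let $\mu$ be the mass of the successful events.

Suppose $\omega$ fails and $c_\omega$ is not the first high class of its advertiser. The preceding high class of that advertiser is complete at $t$ but not available, so it is saturated. Distinct classes have distinct predecessors, and the events of each class have mass $\gamma$. There are at most $\mu/\gamma$ saturated classes. Thus the failing events have mass at most $\gamma n+\mu$. Since $\gamma\le\rho^2/2$, it follows that
$$\mu\ge(\rho^2N-\gamma n)/2\ge\rho^2N/4.$$

*Improving the plan.* Let $s_c^{\mathrm{old}}$ and $s_c^{\mathrm{new}}$ be the service that the successful events give to $c$ under the current plan and under the proposals.

One step proposes weighted payments of at most $1/r\le\gamma$ to a class, so the class receives at most $2\gamma$ in proposed payments. Kept picks add at most $\gamma$. Hence $s_c^{\mathrm{new}}\le3\gamma$, while $s_c^{\mathrm{old}}\le\gamma$. Each of the two vectors sums to at most $\mu$. Every proposal gives one unit of service to high classes, and $u(\omega)\le\beta-\rho$ on $\Omega$. Therefore
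$$\sum_cy_c(s_c^{\mathrm{new}}-s_c^{\mathrm{old}})\ge\rho\mu,\qquad\sum_c(s_c^{\mathrm{new}}-s_c^{\mathrm{old}})^2\le4\gamma\mu.$$

On each successful event, move a fraction $\theta=\rho/4$ of the way to its proposal. Then lower payments to cap each service at $\gamma$, which can only reduce $\sum_c(\gamma-s_c)^2$. Expanding the squares shows that $\Phi$ decreases by at least
$$2\theta\rho\mu-4\theta^2\mu=\rho^2\mu/4\ge\rho^4N/16.\qquad∎$$

### B.3 Paying debts online

**Lemma B.3.** *Let $L$ be the list system from Lemma B.2. There is a process $P'$ confined to $L$ whose types have the same joint law as under $P$, and*
$$\Lambda(P')\le\Lambda(P),\qquad\mathbb E_{P'}F\ge\mathbb E_PF-25\tau N.$$

*Proof.* Draw $Y$ from $P$. At step $t$, use a coin $\zeta_t$ to determine the class of the pick, and to keep the pick with probability $\kappa(\omega)$, where $\omega$ is the resulting event. A pick that has a class but is not kept becomes a *debt* of that class, and step $t$ is then *free*. If the original pick is $\bot$ or has no class, the new pick is $\bot$. Free steps will be used to pay earlier debts.

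Let $M_c$ be the number of debts of class $c$, and let $M_c^{<t}$ count those created before step $t$. Put
$$d_c=\mathbb EM_c\le\gamma,\qquad z_c=\sum_\omega p(\omega)z(\omega,c).$$
Then $d_c-z_c=\gamma-s_c\ge0$. Call $c$ *good* if $d_c\ge\tau\gamma$. For good $c$, define
$$\sigma_t(\xi,c)=\frac{\sum_\omega p(\omega)z(\omega,c)}{\sum_\omega p(\omega)(1-\kappa(\omega))},$$
where both sums range over the events with step $t$ and type $\xi$, and $0/0=0$. The denominator is the probability that $\xi_t=\xi$ and step $t$ is free. The plan's constraints give
$$\sigma_t(\xi,c)\le1/r,\qquad\bar\sigma_t(\xi):=\sum_{c\text{ good}}\sigma_t(\xi,c)\le1.$$
The classes that are not good have total $z_c$ at most $3\tau N$. With Lemma B.2, this yields
$$\mathbb E\sum_{t\text{ free}}\bar\sigma_t(\xi_t)=\sum_{c\text{ good}}z_c\ge\sum_cd_c-8\tau N.\tag{B.1}$$

A free step $t$ *offers* the amount $\sigma_t(\xi_t,c)/d_c$ to each earlier debt of each good class $c$. Every offer is at most $\delta:=1/(r\tau\gamma)=\tau^{10}$. We show that the offers nearly form a fractional matching that covers the debts.

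*Free steps offer enough.* The total offer of a free step $t$ with type $\xi$ is
$$\ell_t(\xi)=\sum_{c\text{ good}}\sigma_t(\xi,c)M_c^{<t}/d_c.$$
Fix $\xi$. Every class with $\sigma_t(\xi,c)>0$ is complete at $t$, and at most one debt is created at step $t$. Thus
$$\bar\sigma_t(\xi)-\delta\le\mathbb E\ell_t(\xi)\le1.$$
Moreover, $\ell_t(\xi)$ is a sum over $t'<t$ of functions of $(Y_{t'},\zeta_{t'})$ with values in $[0,\delta]$. Lemma B.1 gives $\operatorname{Var}\ell_t(\xi)\le\tau^{-2}\delta$.

Let $f_t=(\bar\sigma_t-\ell_t)_+$. This is a test function determined by $Y_{<t}$ and the coins. For each fixed $\xi$, we have $\mathbb Ef_t(\xi)\le\delta+\sqrt\delta/\tau\le2\tau^4$. Lemma A.1 with $\lambda=1$ transfers this bound to the actual types:
$$\sum_t\mathbb Ef_t(\xi_t)\le4\tau^4m+\Lambda(P)\le5\tau N.$$
Since $\min\{1,\ell_t\}\ge\bar\sigma_t-f_t$, (B.1) gives
$$\mathbb E\sum_{t\text{ free}}\min\{1,\ell_t(\xi_t)\}\ge\sum_cd_c-13\tau N.\tag{B.2}$$

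*Debts are not offered too much.* For good $c$, let $\Sigma_c=\sum_{t\text{ free}}\sigma_t(\xi_t,c)$. A debt of class $c$ is offered at most $\Sigma_c/d_c$ in total, and $\mathbb E\Sigma_c=z_c\le d_c$. Both $\Sigma_c$ and $M_c$ are sums of functions of $(Y_t,\zeta_t)$, so Lemma B.1 gives
$$\operatorname{Var}\Sigma_c\le\tau^{-2}d_c/r,\qquad\mathbb EM_c^2\le d_c^2+\tau^{-2}d_c\le2\tau^{-2}d_c.$$
By Cauchy–Schwarz,
$$\sum_{c\text{ good}}\mathbb E\big[M_c(\Sigma_c/d_c-1)_+\big]\le\frac{3N}\gamma\cdot\frac{\sqrt2}{\tau^2\sqrt r}\le5\tau N.\tag{B.3}$$

*Rounding.* Divide the offers of step $t$ by $\max\{1,\ell_t(\xi_t)\}$. Then truncate each debt's offers when their running total reaches $1$. Both operations are online. By (B.2) and (B.3), the result is a fractional matching of expected size at least $\sum_cd_c-18\tau N$.

Given $Y$ and $\zeta$, this fractional matching is fixed. Apply Lemma A.3 with new coins. The loss is at most $2\tau$ per free step, hence at most $6\tau N$ in expectation. When a free step is matched to a debt, it picks that debt's advertiser, which lies in $L_t(\xi_t)$. Unmatched free steps pick $\bot$. Let $P'$ be the law of the original types with the new picks.

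Every new pick of an advertiser corresponds to a distinct original pick of the same advertiser. In expectation, at most $24\tau N$ debts are unpaid and at most $\gamma n\le\tau N$ picks have no class. The Lipschitz property gives the bound on $\mathbb E_{P'}F$.

Finally, the new history before step $t$ is a function of $Y_{<t}$ and coins. The entropy of $\xi_t$ given the new history is therefore at least $H(\xi_t\mid Y_{<t})$. Since the law of the types is unchanged, $\Lambda(P')\le\Lambda(P)$. ∎

### B.4 Summing over scales

*Proof of Theorem 4.1.* Let $P$, $P'$ and $L$ be as above. We have $\Delta(P')=\Delta(P)\ge0$. Each list has at most $Rr$ members, so Lemma B.1 gives
$$\sum_tH_{P'}(a_t\mid\xi_t)\le3N\log(Rr+1).$$
Substituting these facts and Lemma B.3 into (4.1), we obtain, for $\tau\le1/8$,
$$v(2\tau)\ge J_{2\tau}(P')\ge v(\tau)-25\tau N-6\tau N\log(Rr+1)\ge v(\tau)-O(\tau\log(1/\tau))N.$$

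The optimal online algorithm has $\Lambda=\Delta=0$, so $v(\tau')\ge V(D)-\tau'T\log(n+1)$ for every $\tau'$. Fix $\tau$, apply the last display at the scales $\tau/2,\tau/4,\dots,\tau'$, and let $\tau'\to0$. This gives
$$v(\tau)\ge V(D)-N\sum_{i\ge1}O\big(2^{-i}\tau\log(2^i/\tau)\big)=V(D)-O(\tau\log(1/\tau))N.\tag{B.4}$$

It remains to pass from the process $P'$ at scale $\tau$ to an online algorithm. Apply (3.2) with $Q=D$, followed by Lemma A.1 with $\lambda=2\tau$:
$$\mathbb E_{P'}F\le V(D,L)+2\tau m+\Lambda(P')/(2\tau).$$
Since $\Delta\le\Lambda$, we also have $v(\tau)\le\mathbb E_PF-\Lambda(P)/(2\tau)$. Lemma B.3 now gives $V(D,L)\ge v(\tau)-27\tau N$. Together with (B.4), this proves the theorem. ∎

## C The Proof of Theorem 5.1

**Lemma C.1.** *We have $\mathbb E\log|\mathcal C|\le N\log(erK_1)$. Moreover, for every fixed calendar $B$ there is a calendar $\hat B\in\mathcal C$, depending only on $B$ and the first batch, such that*
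$$\mathbb E\sum_t\Pr_{\xi\sim D_t}\big[\mathrm{first}_r(\xi\cap\hat B_t)\ne\mathrm{first}_r(\xi\cap B_t)\big]\le n/K_1.$$

*Proof.* There are at most $(e(n+rM)/n)^n$ admissible strings, and $\mathbb EM=K_1m$. By concavity,
$$\mathbb E\log|\mathcal C|\le n\log(erK_1)+n\log(1+m/n)\le N\log(erK_1).$$

For the second claim, run Algorithm 1 and choose "drop" at step $t$ exactly when the scanned advertiser is outside $B_t$. Pad the string with keeps. Because $B$ is a chain, the current set $\hat B$ contains $B_t$ throughout step $t$.

Call a type $\xi$ *wrong* at a given moment of step $t$ if $\mathrm{first}_r(\xi\cap\hat B)\not\subseteq B_t$. A type that is not wrong has the same first $r$ elements in $\hat B$ as in $B_t$. It cannot become wrong later in that step.

Each sample is independent of the set $\hat B$ on which its scan begins. So each of the $K_1$ samples at step $t$ is wrong with at least the probability that a fresh type is wrong at the end of the step. A wrong sample causes a drop, and there are at most $n$ drops in total. Summing over $t$ proves the claim. ∎

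*Proof of Theorem 5.1.* Let $L$ be given by Theorem 4.1. Replace each of its calendars using Lemma C.1, and call the resulting list system $L^\circ$. We can simulate the optimal algorithm confined to $L$ and omit its picks outside $L^\circ$. Hence
$$\mathbb EV(D,L^\circ)\ge V(D,L)-Rn/K_1\ge V(D,L)-\tau N.$$

Fix the first batch. Averaged over the second batch, a draw from $\hat D$ has law $D$. The optimal algorithm for $(D,L^\circ)$ therefore has average value $V(D,L^\circ)$ on $\hat D$. By the choice of $\hat L$,
$$\mathbb EV(\hat D,\hat L)\ge\mathbb EV(D,L^\circ)\ge V(D)-O(\tau\log(1/\tau))N.\tag{C.1}$$

Write $g_t$ for the function $g_{t,X_{t-1}}$ along today's run, computed for $(\hat D,\hat L)$. It is independent of $\xi_t$. The equality case of (3.2) gives
$$\mathbb EF(X_T)-\mathbb EV(\hat D,\hat L)=\mathbb E\sum_t(D'_t-\hat D_t)g_t\ge-\eta-\mathbb E\sum_t(\hat D_t-D_t)g_t.\tag{C.2}$$

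To bound the last term, condition on the first batch and on all of today's types. Let $\mathcal W$ consist of all pairs of an $R$-tuple from $\mathcal C$ and a sequence of picks confined to its lists. If today has $M'$ nonempty types, then
$$|\mathcal W|\le|\mathcal C|^R(Rr+1)^{M'},\qquad\mathbb EM'\le m+\eta.$$
A fixed $w\in\mathcal W$ determines the list system and every $X_{t-1}$. Its function $g_{t,X_{t-1}}$ then depends only on second-batch samples at steps after $t$. The actual run corresponds to some $w\in\mathcal W$. Lemma A.2 with $\lambda=\tau$ and Lemma C.1 give
$$\mathbb E\sum_t(\hat D_t-D_t)g_t\le\tau m+\frac{RN\log(erK_1)+(m+\eta)\log(Rr+1)}{\tau K_2}\le O(\tau\log(1/\tau))N+\eta.$$

Combining this with (C.1) and (C.2), we get
$$\mathbb EF(X_T)\ge V(D)-O(\tau\log(1/\tau))N-2\eta.$$
Finally, apply (3.2) with $Q=D$ and unrestricted lists to the optimal algorithm for $D'$. This gives $V(D')\le V(D)+\eta$ and completes the proof. ∎

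## D The Proof of Theorem 6.1

*Proof.* Write $V=V(D)$. For $G\subseteq A$, let
$$h(G)=\sum_t\Pr_{\xi\sim D_t}[\xi\cap G\ne\emptyset].$$
This function is monotone and subadditive. Suppose $\mathrm{Greedy}(G,q)$ leaves $G'$ unmatched. Its unmatched set before step $t$ contains $G'$ and is independent of $\xi_t$ and of the mark at step $t$. Hence
$$\mathbb E|G\setminus G'|\ge q\,\mathbb Eh(G').\tag{D.1}$$
The same holds in the core instance, whose corresponding function we call $h_{\mathrm{core}}$. For the analysis, extend the two sequences in Algorithm 3 to $S_{k+1}$ and $O_{k^2+1}$.

*The set $S$.* Each greedy run matches at most $V$ impressions in expectation. Thus $\mathbb E|O_0|\le kV$, and (D.1) gives $\mathbb Eh(S_1)\le V$. Today's run on $S=S_i$ is distributed like the run that defines $S_{i+1}$. By (D.1) and telescoping over the uniform index $i$, its expected size is at least
$$\mathbb Eh(S_{i+1})\ge\mathbb Eh(S)-V/k.\tag{D.2}$$

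*The set $O$.* Today's run on $O=O_j$ is distributed like the run that defines $O_{j+1}$. Telescoping over $j$, its expected size is
$$\mathbb E|O_{j+1}|\ge\mathbb E|O|-\mathbb E|O_0|/k^2\ge\mathbb E|O|-V/k.\tag{D.3}$$

*The inner instance.* Given $S$ and $O$, the core and inner instances have independent arrivals. Let $V_{\mathrm{core}}$ and $V_{\mathrm{in}}$ be their optimal online values.

An algorithm for either instance can simulate one for the preceding instance by resampling the hidden part of each type from its conditional distribution. Omitting the matches of impressions that meet $S$ gives $V_{\mathrm{core}}\ge V-h(S)$. Omitting the matches into $O$ and those of marked impressions gives $V_{\mathrm{in}}\ge(1-1/k)(V_{\mathrm{core}}-|O|)$. Since $V_{\mathrm{core}}\le V$,
$$V_{\mathrm{in}}\ge V-h(S)-|O|-V/k.\tag{D.4}$$

The inner instance has at most $|O_0|$ advertisers. Its expected number of nonempty types is at most
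$$h_{\mathrm{core}}(O_0\setminus O)\le\sum_{l=1}^{k^2}h_{\mathrm{core}}(O_{l-1}\setminus O_l).$$
By (D.1), each term has expectation at most $k\,\mathbb E|O_l|\le k\,\mathbb E|O_0|$. The quantity $n+m$ for the inner instance therefore has expectation at most $(1+k^3)kV\le2k^4V$. By Theorem 1.2 with accuracy $k^{-5}$ and $\eta=0$, the inner algorithm matches at least $\mathbb EV_{\mathrm{in}}-2V/k$ impressions in expectation.

The three parts use disjoint advertisers and disjoint impressions. Adding (D.2), (D.3) and the inner guarantee, and then using (D.4), gives at least $(1-5/k)V$. The number of past days is at most $k+k^2+\tilde O(k^{50})$. ∎
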